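\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\kk}{\bm{\kappa}}
\newcommand{\cc}{\bar{\bm{c}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tight Guarantees and Complete Rebalancing for\\ Autonomous Mobility-on-Demand\\ via Traffic Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study congestion-aware routing for Autonomous Mobility-on-Demand (AMoD), where a fleet must both carry customers and rebalance its empty vehicles. Solovey, Salazar and Pavone reduced this task to traffic assignment by adding $\ell$ dummy edges of free-flow time $L$. They proved that at most a fraction $\delta$ of the rebalancing requests is unfulfilled once $L$ is proportional to $\ell/\delta^2$. We determine the best possible form of this theorem. For every travel demand and every $\delta$, we give an exact formula for the value of $L$, relative to the optimal cost, that is needed in the worst case over road networks. This value is always $O(1/\delta^2)$, with no factor $\ell$. For each demand it grows as $1/\delta$, with a leading constant given by a sparsest cut of the demand. We then eliminate the unfulfilled requests altogether: one approximate traffic assignment and one maximum flow yield a completely rebalanced solution of cost $1+O(\eps)$ times the optimum. The key step is to show that the worst road network is always a single corridor, whose districts are the level sets of a shortest-path potential.
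\end{abstract}

\section{Introduction}
Urban travel is unbalanced: at any time of day, some districts attract more trips than they generate. An Autonomous Mobility-on-Demand (AMoD) operator must therefore send empty vehicles back to where they are needed. These vehicles share the roads with occupied ones, so the two should be routed together.

Solovey, Salazar and Pavone~\cite{SSP} showed how to do so with a solver for the Traffic Assignment Problem (TAP). Each of the $\ell$ vertices that lack vehicles is joined to a dummy destination by a congestible edge of free-flow time $L$. Let $\OPT$ be the optimal AMoD cost and $R$ the total rebalancing demand. The proof of their main theorem shows that if
\begin{equation}\label{eq:old}
L>\frac{\OPT}{R}\cdot\frac{\ell}{2.4\,\delta^2},
\end{equation}
then the optimal assignment leaves at most a fraction $\delta$ of the rebalancing requests unfulfilled. Its cost on the real roads is at most $\OPT$. They ask for a better estimate of $L$, since needlessly large values slow the solver, and for a convergence rate for the real cost. The unfulfilled requests are left to heuristics.

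\emph{Statement of contributions:} We quote constants for the standard volume-delay parameters. First, we find the exact threshold $L^*_\delta$ that should replace~\eqref{eq:old}, for every demand and every $\delta$ (Theorem~\ref{thm:exact}). No smaller multiple of $\OPT$ works on all road networks. It satisfies
\[
L^*_\delta\le\frac{\OPT}{R}\min\left\{\frac1{0.15\,\Phi\delta},\ \frac1{6.75\,\delta^2}\right\},
\qquad
L^*_\delta\sim\frac{\OPT}{0.6\,\Phi R\delta}\quad(\delta\to0),
\]
where $\Phi>0$ is a sparsest-cut value that depends on the demand alone (Corollary~\ref{cor:explicit}). This improves~\eqref{eq:old} by a factor of at least $\ell\cdot\max\{2.8,\Phi/(16\delta)\}$ on every instance. In the worst case over demands, replacing the dummy edges by a larger gadget gains at most a constant factor (Proposition~\ref{prop:gadget}).

Second, we reach $\delta=0$ with a finite $L$. Suppose that $L\ge10K\cdot\OPT/\eps$, where $K$ is another cut parameter of the demand. Then one maximum flow turns any assignment with additive error $\eps\,\OPT$ into a feasible AMoD solution of cost $(1+O(\eps))\OPT$ (Theorem~\ref{thm:full}). No customer is rerouted, and no road's flow grows by more than a factor $1/(1-\eps)$. For this last guarantee our bound on $L$ is optimal within a factor of $6$, for every demand, as $\eps\to0$. An iteration bound for the real cost under Frank-Wolfe follows (Corollary~\ref{cor:fw}).

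\emph{Organization:} Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:convex} set up the model and recall two facts about TAP. Section~\ref{sec:main} derives the exact threshold, and Section~\ref{sec:full} treats complete rebalancing. Section~\ref{sec:future} lists open questions.

\section{Related Work}\label{sec:related}
Flow models of rebalancing go back to~\cite{PSFR}. Congestion has been represented by hard capacities~\cite{RZHP} and by piecewise-affine travel times~\cite{STASP}. The latter approach was refined after~\cite{SSP} by Wollenstein-Betech et al.~\cite{WB}, for a different objective. To our knowledge, \eqref{eq:old} is still the best explicit guarantee for the reduction to TAP.

The dummy edges act as a smooth penalty. For a fixed instance, it is classical that such a penalty leaves a violation of order $1/L$, with a constant governed by the unknown Lagrange multipliers~\cite{Bertsekas}; see~\cite{LP} for multiplier methods in capacitated TAP. What is new here is the exact worst case over all road networks, at every $L$. In optimal transport, relaxed marginals~\cite{BSR} and rounding to exact marginals~\cite{AWR} come with additive errors that involve the largest transport cost. Our rounding error is multiplicative and accounts for congestion.

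Conditional-gradient methods for general affine constraints reach error $\eps$ in $O(\eps^{-2})$ iterations, but are only approximately feasible~\cite{YFLC,LRZ}. Feasibility can be maintained by solving a transportation problem in every iteration, as in combined distribution and assignment~\cite{FNF}. That approach no longer treats the TAP solver as a black box.

Our proofs borrow several ideas. The construction and inequality~\eqref{eq:penalty} are from~\cite{SSP}. Integration over level sets is the usual route to Cheeger inequalities~\cite{Chung}. Two-link worst cases and variational inequalities are familiar from the price of anarchy~\cite{Roughgarden,CSS}. Our repair step applies Hoffman's circulation theorem~\cite{Hoffman}, and is a variant of the characterization of balanced digraphs in~\cite[Theorem~2.3]{EMPS}.

\section{Preliminaries}\label{sec:prelim}
A \emph{demand} is a finite set of requests $OD=\{(\lambda_m,o_m,d_m)\}$, each with an intensity $\lambda_m>0$, an origin $o_m$ and a destination $d_m\neq o_m$. The origins and destinations form the set $T$ of \emph{terminals}. A \emph{road network} for $OD$ is a strongly connected directed graph $G=(V,E)$ with $T\subseteq V$. We allow parallel edges, which can be removed by subdivision.

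Fix $\alpha>0$ and $\beta\ge1$; the standard values are $\alpha=0.15$ and $\beta=4$. Under the Bureau of Public Roads (BPR) function, a flow $x$ on an edge $e$ with free-flow time $\phi_e>0$ and capacity $\kappa_e>0$ costs
\[
f_e(x)=x\,\phi_e\left(1+\alpha(x/\kappa_e)^\beta\right).
\]
The possible edge costs are thus exactly the functions $ax+bx^{\beta+1}$ with $a,b>0$. They are strictly convex, and
\begin{equation}\label{eq:bpr}
f_e'>0,\qquad xf_e'(x)\le(\beta+1)f_e(x),\qquad f_e(tx)\le t^{\beta+1}f_e(x)\quad(t\ge1).
\end{equation}
Let $F_E(\x)=\sum_{e\in E}f_e(x_e)$. The edges of $E$ that leave and enter $S\subseteq V$ are denoted by $\partial^+S$ and $\partial^-S$. For any vector $a$ and index set $I$ we write $a(I)=\sum_{i\in I}a_i$.

\subsection{Traffic Assignment}
A \emph{customer flow} $\x^c$ is a sum, over the requests, of nonnegative flows of value $\lambda_m$ from $o_m$ to $d_m$.

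\begin{definition}
TAP asks for a customer flow that minimizes $F_E$.
\end{definition}

Let $r_i$ be the total intensity of the requests that end at $i$, minus that of the requests that start there. Let $\gamma(S)$ be the total intensity of the requests with $o_m\in S$ and $d_m\notin S$. Every customer flow satisfies
\begin{equation}\label{eq:customer}
x^c(\partial^+S)\ge\gamma(S),\qquad
x^c(\partial^+S)-x^c(\partial^-S)=-r(S)=\gamma(S)-\gamma(V\setminus S).
\end{equation}

\subsection{Autonomous Mobility-on-Demand}
Empty vehicles form a nonnegative flow with net outflow $r_i$ at each vertex $i$. Equivalently, they complete the customer flow to a circulation.

\begin{definition}
A flow $\x$ is \emph{AMoD-feasible} if it is a circulation and $\x\ge\x^c$ for some customer flow $\x^c$. The minimum of $F_E$ over such flows is $\OPT$, and $\x^0$ denotes the minimizer.
\end{definition}

By~\eqref{eq:customer}, every AMoD-feasible flow satisfies
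\begin{equation}\label{eq:cross}
x(\partial^-S)=x(\partial^+S)\ge\gamma(S).
\end{equation}
The \emph{surplus} of vertex $i$ is $\sigma_i=\max\{r_i,0\}$ and its \emph{deficit} is $\kappa_i=\max\{-r_i,0\}$. Put $D=\{i:\kappa_i>0\}$, $\ell=|D|$, $\kk=(\kappa_i)_{i\in D}$, $\kappa_{\min}=\min_{i\in D}\kappa_i$ and $R=\kappa(D)=\sigma(V)$. We assume $\ell\ge2$, since otherwise the reduction is already exact.

Call a set $S$ \emph{short} if $r(S)<0$. In that case $\gamma(S)\ge-r(S)>0$. Define
\[
w(S)=\frac{\kappa(S)(R-\kappa(S))}{R},\qquad
\Phi=\min_S\frac{\gamma(S)}{w(S)},\qquad
K=\max_S\frac{w(S)}{\gamma(S)^2},
\]
where $S$ ranges over the short subsets of $T$ with $w(S)>0$. Singletons of $D$ qualify, so $\Phi,K\in(0,\infty)$ for every demand. Note that $r(S)$, $\gamma(S)$ and $w(S)$ depend only on $S\cap T$.

\subsection{Discussion}
Neither $\Phi$ nor $K$ depends on the roads, and one-sided estimates suffice for choosing $L$. If $\lambda_{\min}$ is the smallest intensity, then $\Phi\ge4\lambda_{\min}/R$ and $K\le1/(\Phi\lambda_{\min})$. Moreover, $\Phi\ge\nu/2$ whenever the spectral inequality
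\[
\textstyle\sum_m\lambda_m(a_{o_m}-a_{d_m})^2\ge\nu\min_{c}\sum_i\kappa_i(a_i-c)^2
\]
holds for all $a\in\mathbb R^T$. Indeed, for the indicator of a short set $S$, the left side is at most $2\gamma(S)$ and the right side is $\nu w(S)$. Any AMoD-feasible flow bounds $\OPT$ from above.

Our sufficient conditions on $L$ use only the convexity of the road costs and~\eqref{eq:bpr}. They therefore remain valid with fixed exogenous traffic, as in the experiments of~\cite{SSP}.

\section{Convex Optimization for TAP}\label{sec:convex}
We need two standard facts. The \emph{marginal length} of an edge under a flow $\x$ is $\bar c_e=f_e'(x_e)$.

\begin{claim}[Optimality conditions; see~\cite{Patriksson}]\label{cl:opt}
The optimal edge flows of a TAP instance are unique. For a feasible $\x$, the following are equivalent: (i) $\x$ is optimal; (ii) $\langle\cc,\bm y-\x\rangle\ge0$ for all feasible $\bm y$; (iii) every request is routed on paths that are shortest for the marginal lengths.
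\end{claim}

The Frank-Wolfe algorithm repeatedly routes all requests on such shortest paths and moves toward the resulting flow by line search. Started from an assignment to simple paths, it stays in the convex hull $\mathcal X$ of these assignments, which contains the optimum.

\begin{claim}[{Convergence~\cite[Theorem~1]{Jaggi}}]\label{cl:fw}
Suppose that the objective $F$ satisfies $(\bm y-\x)^\top\nabla^2F(\bm\xi)(\bm y-\x)\le C$ for all $\x,\bm y,\bm\xi\in\mathcal X$. After $k\ge1$ iterations, its value exceeds the minimum by at most $2C/(k+2)$.
\end{claim}

\section{AMoD as TAP: the Exact Threshold}\label{sec:main}
We first recall the reduction. We then determine, for each possible outcome, the cheapest road network on which it occurs.

\subsection{The construction}
Following~\cite{SSP}, add a vertex $n$ and, for every $i\in D$, a dummy BPR edge $(i,n)$ with capacity $\kappa_i$ and free-flow time $L$. Add a request $(\sigma_i,i,n)$ for every $i$ with $\sigma_i>0$. We call this TAP instance the \emph{reduced problem}.

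We write a solution as $(\x,\z)$, where $\x$ is the total flow on $E$ and $z_i$ is the flow on $(i,n)$. The vector $\z$ is a \emph{profile}, meaning that $\z\in\mathbb R_+^D$ and $z(D)=R$. Set $z_i=0$ outside $D$, and define
\[
u_i=\frac{z_i}{\kappa_i}\quad(i\in D),\qquad g(S)=\kappa(S)-z(S),\qquad \delta(\z)=\frac{\|\z-\kk\|_1}{2R}.
\]
These are the service ratio of $i$, the shortfall of $S$, and the fraction of unfulfilled requests. Flow conservation gives
\begin{equation}\label{eq:imbalance}
x(\partial^+S)-x(\partial^-S)=g(S).
\end{equation}

The objective is $F_E(\x)+P(\z)$, where $P(\z)=L\sum_iz_i(1+\alpha u_i^\beta)$. Let $(\x^*,\z^*)$ be the optimum. Bernoulli's inequality and $\sum_i\kappa_i(u_i-1)=0$ give
\begin{equation}\label{eq:penalty}
P(\z)-P(\kk)=\alpha L\sum_i\kappa_iu_i(u_i^\beta-1)\ge\alpha\beta L\sum_i\kappa_i(u_i-1)^2 .
\end{equation}
By flow decomposition, $(\x^0,\kk)$ is feasible for the reduced problem. Hence $F_E(\x^*)\le\OPT$ for every $L$.

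\subsection{Analysis}
The following quantity depends on the demand and the profile, but not on the roads or on $L$.

\begin{definition}
Let $s_1<\dots<s_q$ be the distinct service ratios of a profile $\z$. A \emph{chain} for $\z$ is a sequence $S_1\subseteq\dots\subseteq S_{q-1}\subseteq T$ such that
\[
S_k\cap D=\{i\in D:u_i\le s_k\}\qquad\text{and}\qquad\sigma(S_k)\le z(S_k).
\]
Its \emph{value} is
\[
\sum_{k=1}^{q-1}\left(s_{k+1}^\beta-s_k^\beta\right)\bigl(\gamma(S_k)+\beta g(S_k)\bigr).
\]
Let $\Gamma(\z)$ be the least value of a chain for $\z$, and let $\Gamma_\delta=\inf\{\Gamma(\z):\delta(\z)>\delta\}$, with $\inf\emptyset=\infty$.
\end{definition}

A chain always exists, since we may take $S_k\subseteq D$. The $\kappa$-weighted mean of the service ratios is $1$, and $S_k$ contains the smallest of them, so $g(S_k)>0$. Together with $\sigma(S_k)\le z(S_k)$ this yields
\begin{equation}\label{eq:chain}
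0<g(S_k)\le-r(S_k)\le\gamma(S_k).
\end{equation}
In particular, every $S_k$ is short. Our first lemma extracts a chain from an arbitrary road network.

\begin{lemma}[From networks to chains]\label{lem:lower}
On every road network, $\OPT\ge\alpha L\,\Gamma(\z^*)$.
\end{lemma}
\begin{proof}
All quantities refer to $(\x^*,\z^*)$. The marginal length of $(i,n)$ is $p_i=L(1+\alpha(\beta+1)u_i^\beta)$. Its distinct values are
\begin{equation}\label{eq:tk}
t_k=L\left(1+\alpha(\beta+1)s_k^\beta\right),\qquad k=1,\dots,q.
\end{equation}
Let $\pi_v$ be the distance from $v$ to $n$ under the marginal lengths. Then $\pi_i=p_i$ for all $i\in D$. If $z^*_i>0$, this follows from Claim~\ref{cl:opt}. If $z^*_i=0$, then $p_i=L$, and every path to $n$ has length at least $L$.

Let $U_t=\{v\in V:\pi_v\le t\}$. Rebalancers follow shortest paths to $n$, along which $\pi$ decreases. They can therefore leave $U_t$ only on dummy edges, so $\sigma(U_t)\le z^*(U_t)$. For $t\in[t_k,t_{k+1})$ we also have $U_t\cap D=\{i:u_i\le s_k\}$. Choose in each of these intervals a point $t$ that minimizes $\gamma(U_t)$. The corresponding sets $U_t\cap T$ form a chain, and $g(U_t)$ is constant on each interval. Thus
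\begin{equation}\label{eq:integral}
\alpha(\beta+1)L\,\Gamma(\z^*)\le\int_{t_1}^{t_q}\bigl(\gamma(U_t)+\beta g(U_t)\bigr)\,dt .
\end{equation}

An edge $e=(i,j)\in E$ enters $U_t$ exactly when $\pi_j\le t<\pi_i$. These values of $t$ have measure at most $\bar c_e$. Applying~\eqref{eq:cross} to $\x^0$ gives
\[
\int_{t_1}^{t_q}\gamma(U_t)\,dt\le\int_{t_1}^{t_q}x^0(\partial^-U_t)\,dt\le\langle\cc,\x^0\rangle,
\]
where inner products are over $E$. Next,
\[
\int_{t_1}^{t_q}g(U_t)\,dt=\sum_{i\in D}(\kappa_i-z_i^*)(t_q-p_i)=\sum_{i\in D}p_i(z_i^*-\kappa_i)\le\langle\cc,\x^0-\x^*\rangle .
\]
The last step is Claim~\ref{cl:opt}(ii), applied to the feasible solution $(\x^0,\kk)$. By~\eqref{eq:bpr} and then convexity, the right side of~\eqref{eq:integral} is therefore at most
\[
\langle\cc,\x^*\rangle+(\beta+1)\langle\cc,\x^0-\x^*\rangle
\le(\beta+1)\bigl(F_E(\x^*)+\langle\cc,\x^0-\x^*\rangle\bigr)\le(\beta+1)\OPT.\qedhere
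\]
\end{proof}

All of these inequalities can be made tight at once. To do so, we arrange the sets of a chain along a corridor.

\begin{lemma}[From chains to networks]\label{lem:corridor}
Let $L,\eta>0$, and let $S_1,\dots,S_{q-1}$ be a chain of value $W$ for a profile $\z$. There is a road network with $\z^*=\z$ and $\OPT\le\alpha LW+\eta$. For each $k<q$, it has a vertex set $U_k$ with $U_k\cap T=S_k$ and $x^*(\partial^-U_k)=\gamma(S_k)-g(S_k)$.
\end{lemma}
\begin{proof}
\emph{The graph.} Put $S_0=\emptyset$, $S_q=T$ and $Q_k=S_k\setminus S_{k-1}$. Introduce hubs $h_1,\dots,h_q$, and join each terminal of $Q_k$ to $h_k$ in both directions. For $k<q$, add one edge from $h_k$ to $h_{k+1}$ and two edges from $h_{k+1}$ to $h_k$. We call the latter two \emph{narrow} and \emph{wide}. Let $U_k=S_k\cup\{h_1,\dots,h_k\}$.

\emph{A candidate solution.} Each customer takes the unique simple path that avoids the wide edges. The rebalancers place flow $\sigma_v$ on $(v,h_k)$ and $z_v$ on $(h_k,v)$ for $v\in Q_k$. They place $z(S_k)-\sigma(S_k)\ge0$ on the $k$th narrow edge, and $\z$ on the dummy edges. This conserves flow at every vertex. By~\eqref{eq:customer}, the $k$th narrow edge carries a total of
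\[
y_k=\gamma(T\setminus S_k)+z(S_k)-\sigma(S_k)=\gamma(S_k)-g(S_k).
\]

\emph{The costs.} Define $t_k$ by~\eqref{eq:tk}, let $\mu_k=t_{k+1}-t_k$, and take $\tau>0$ smaller than every $\mu_k$. The $k$th wide and narrow edges receive the costs
\[
\mu_kx+\tau x^{\beta+1}\qquad\text{and}\qquad\tau x+\frac{\mu_k-\tau}{(\beta+1)y_k^\beta}\,x^{\beta+1},
\]
respectively. If $y_k=0$, both receive the first cost. Every other road edge receives $\tau$ times a fixed BPR cost whose derivative at the candidate flow is $1$. Under the candidate, the $k$th narrow and wide edges have marginal length $\mu_k$, and all remaining road edges have marginal length $\tau$.

\emph{Optimality.} Apart from parallel edges of equal length, the network is a bidirected tree. Hence the customers use shortest paths. Consider a simple path from $h_k$ to $n$ through a vertex of $D\cap Q_j$, a set that is never empty. Its length is $(t_k-t_j)+\tau+t_j=t_k+\tau$ if $j\le k$, and is larger if $j>k$. The distance to $n$ is thus $t_k+\tau$ from $h_k$, is $t_k$ from $Q_k\cap D$, and is $t_k+2\tau$ from $Q_k\setminus D$. Along every edge used by rebalancers, this distance drops by exactly the length of the edge. By Claim~\ref{cl:opt}, the candidate is $(\x^*,\z^*)$.

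\emph{The AMoD cost.} Modify $\x^*$ by sending $g(S_k)$ over the $k$th wide edge, and by replacing the rebalancing flow $z_v$ on $(h_k,v)$ with $\kappa_v$. The rebalancing flow from $h_{k+1}$ to $h_k$ becomes $\kappa(S_k)-\sigma(S_k)$, so the result is AMoD-feasible. It does not depend on $\tau$, and its cost is
\[
\sum_{k<q}\mu_k\left(\frac{y_k}{\beta+1}+g(S_k)\right)+O(\tau)
=\sum_{k<q}\frac{\mu_k}{\beta+1}\bigl(\gamma(S_k)+\beta g(S_k)\bigr)+O(\tau)=\alpha LW+O(\tau).
\]
Taking $\tau$ small completes the proof.
\end{proof}

The two lemmas match, which gives our main result.

\begin{theorem}[Exact threshold]\label{thm:exact}
Fix a demand and $L>0$. For every profile $\z$,
\[
\inf\{\OPT:\text{road networks with }\z^*=\z\}=\alpha L\,\Gamma(\z).
\]
Consequently, the following hold for every $\delta>0$.
\begin{enumerate}
\item[(i)] On every road network with $\OPT<\alpha\Gamma_\delta L$, we have $\delta(\z^*)\le\delta$ and $F_E(\x^*)\le\OPT$.
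\item[(ii)] For every $B>\alpha\Gamma_\delta L$, some road network has $\OPT<B$ and $\delta(\z^*)>\delta$.
\end{enumerate}
That is, the best possible threshold is $L^*_\delta=\OPT/(\alpha\Gamma_\delta)$.
\end{theorem}
\begin{proof}
The identity follows from Lemma~\ref{lem:lower} and from Lemma~\ref{lem:corridor} applied to a chain of least value. If $\delta(\z^*)>\delta$, then $\OPT\ge\alpha L\Gamma(\z^*)\ge\alpha L\Gamma_\delta$. This proves (i), as the cost bound was shown after~\eqref{eq:penalty}. For (ii), apply the identity to a profile with $\delta(\z)>\delta$ and $\alpha L\Gamma(\z)<B$.
\end{proof}

To estimate $\Gamma_\delta$, we use profiles with only two service ratios. Let $S\subseteq T$ be short with $w(S)>0$, and let $0<t\le-r(S)$. Define $\z^{S,t}$ by $u_i=1-t/\kappa(S)$ on $D\cap S$ and $u_i=1+t/(R-\kappa(S))$ on $D\setminus S$. Then $g(S)=t$ and $\delta(\z^{S,t})=t/R$. The single set $S$ is a chain, of value
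\begin{equation}\label{eq:two}
\left[\Bigl(1+\frac t{R-\kappa(S)}\Bigr)^\beta-\Bigl(1-\frac t{\kappa(S)}\Bigr)^\beta\right](\gamma(S)+\beta t)
=(1+o(1))\,\beta t\,\frac{\gamma(S)}{w(S)}\qquad(t\to0).
\end{equation}

\begin{corollary}[Explicit bounds]\label{cor:explicit}
Let $c_\beta=(\beta+1)(1+\sqrt\beta)^2$, so that $c_4=45$. Then $\Gamma_\delta\ge R\max\{\Phi\delta,c_\beta\delta^2\}$, and on every road network
\[
\delta(\z^*)\le\min\left\{\frac{\OPT}{\alpha\Phi RL},\ \sqrt{\frac{\OPT}{\alpha c_\beta RL}}\right\}.
\]
Moreover, for every demand, $\Gamma_\delta=(1+o(1))\beta\Phi R\delta$ as $\delta\to0$.
\end{corollary}
\begin{proof}
Take a chain for a profile $\z\ne\kk$. Let $D_-=\{i\in D:u_i<1\}$ and $D_+=D\setminus D_-$, so that
\[
\sum_{i\in D_-}\kappa_i(1-u_i)=\sum_{j\in D_+}\kappa_j(u_j-1)=R\delta(\z).
\]
By~\eqref{eq:chain}, $\gamma(S_k)+\beta g(S_k)\ge\Phi w(S_k)$. A pair $(i,j)$ contributes $\kappa_i\kappa_j/R$ to $w(S_k)$ exactly when $u_i\le s_k<u_j$. Summing over $k$, and keeping only the pairs in $D_-\times D_+$, we get
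\begin{equation}\label{eq:linear}
\Gamma(\z)\ge\frac\Phi R\sum_{i\in D_-,\,j\in D_+}\kappa_i\kappa_j(u_j^\beta-u_i^\beta)
\ge\frac\Phi R\sum_{i\in D_-,\,j\in D_+}\kappa_i\kappa_j(u_j-u_i)=\Phi R\delta(\z).
\end{equation}
Inequality~\eqref{eq:chain} also gives $\gamma(S_k)+\beta g(S_k)\ge(\beta+1)g(S_k)$. Therefore
\begin{align*}
\frac{\Gamma(\z)}{\beta+1}&\ge\sum_{i\in D}\kappa_i(1-u_i)(s_q^\beta-u_i^\beta)=\sum_{i\in D}\kappa_i(u_i-1)(u_i^\beta-1)\\
&\ge\sum_{i\in D_-}\kappa_i(1-u_i)^2+\beta\sum_{j\in D_+}\kappa_j(u_j-1)^2\\
&\ge R^2\delta(\z)^2\left(\frac1{\kappa(D_-)}+\frac\beta{\kappa(D_+)}\right)\ge(1+\sqrt\beta)^2R\,\delta(\z)^2,
\end{align*}
where the last line uses Cauchy--Schwarz twice. Together with Lemma~\ref{lem:lower}, these bounds prove the first two assertions.

For the asymptotics, let $S$ attain $\Phi$ and let $t$ decrease to $\delta R$ in~\eqref{eq:two}. This gives $\Gamma_\delta\le(1+o(1))\beta\Phi R\delta$. Conversely, let $\delta(\z)>\delta$. If $\delta(\z)\ge\beta\delta$, then~\eqref{eq:linear} gives $\Gamma(\z)\ge\beta\Phi R\delta$. Otherwise, every $u_i$ is at least $1-\beta\delta R/\kappa_{\min}=1-o(1)$. By the mean value theorem, the second inequality in~\eqref{eq:linear} then improves by a factor $\beta-o(1)$, uniformly in $\z$.
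\end{proof}

\begin{remark}[The constants]\label{rem:sharp}
The linear bound~\eqref{eq:linear} cannot be improved by any constant factor that is valid for all demands. For $\theta\in(0,\frac12)$, take the requests $(\theta R,a,v)$, $((1-\theta)R,b,v)$, $(R,a,b)$ and $(R,b,a)$. Then $\Phi=(1+\theta)/(\theta(1-\theta))$. The profile $\z^{\{a\},\theta R}$ has $\delta=\theta$ and $\Gamma\le(1-\theta)^{-\beta}(1+\theta+\beta\theta)R$, which is $(1+o(1))\Phi R\theta$ as $\theta\to0$.

For the quadratic bound, let $OD_\theta$ consist of $((\frac12-\theta)R,a,a')$, $(\theta R,a,b')$ and $(\frac12R,b,b')$. The set $S=\{a,a'\}$ has $\gamma(S)=-r(S)=\theta R$. For $\beta=4$, equation~\eqref{eq:two} gives $\Gamma(\z^{S,\theta R})\le80R\theta^2(1+4\theta^2)$. So the exponent $2$ is necessary in a bound that ignores the cuts of the demand, and $45$ cannot be raised above $80$.
\end{remark}

\subsection{Other gadgets}
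One might hope to avoid the exponent $2$ with a different construction. A \emph{gadget} $H$ is a BPR network that meets $G$ exactly in $D$, has no edge entering $D$, and contains a vertex $n$ reachable from all of $D$. It takes the place of the dummy edges. Let $P_H(\z)$ be the least cost of routing $\z$ to $n$ in $H$; this is a convex function of $\z$.

We measure a gadget by $P_H(\kk)$, the cost it adds to the objective. For the standard parameters, Corollary~\ref{cor:explicit} shows that the dummy edges handle all networks with $\OPT\le B$ at the price $1.15B/(6.75\delta^2)$.

\begin{proposition}[Optimality among gadgets]\label{prop:gadget}
Let $\beta=4$, $0<\delta<\frac14$ and $B>0$, and take the demand $OD_{2\delta}$ of Remark~\ref{rem:sharp}. If a gadget $H$ yields $\delta(\z^*)\le\delta$ on every road network with $\OPT\le B$, then $P_H(\kk)\ge B/(1920\,\delta^2)$.
\end{proposition}
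\begin{proof}
Write profiles as $(z_a,z_b)=(R/2-t,R/2+t)$, let $h(t)$ be the corresponding value of $P_H$, and put $\Delta=\delta R$. Take the complete digraph on the four terminals, with edge costs $\tau(x+x^5)$. Add $\mu x$ on the edges from $\{b,b'\}$ to $\{a,a'\}$, where $\mu\in\{0,B/(4\Delta)\}$. The least road cost of profile $t$ is $\mu\max\{2\Delta-t,0\}+O(\tau)$, uniformly in $t$. In particular, $\OPT\le B$ for small $\tau$.

By hypothesis, some point of $[-\Delta,\Delta]$ minimizes $\psi(t)=h(t)+\mu\max\{2\Delta-t,0\}$ up to $O(\tau)$. Convexity and $\tau\to0$ give $\psi(\pm\Delta)\le\psi(\pm2\Delta)$. The two values of $\mu$ thus yield $h(-2\Delta)\ge h(-\Delta)$ and $h(2\Delta)\ge h(\Delta)+B/4$. Hence
\[
h(2\Delta)+h(-2\Delta)-2h(0)\ge B/4 .
\]
Now take an optimal routing of $\kk$ in $H$, and scale the flows from $a$ and $b$ by $1\mp4\delta$ and $1\pm4\delta$. This routes the profiles $t=\pm2\Delta$. It multiplies the flow on each edge $e$ by $1\pm\xi_e$, for some $|\xi_e|\le4\delta$. Since $(1+\xi)^5+(1-\xi)^5-2\le30\xi^2$ for $|\xi|\le1$, the left side above is at most $480\delta^2h(0)$.
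\end{proof}

\section{Complete Rebalancing}\label{sec:full}
A small $\delta$ does not by itself make a solution cheap to complete, because the missing trips may be the expensive ones. The relevant measure compares the shortfall of a set with the traffic that leaves it:
\[
\rho(\z)=\max_{S\text{ short}}\frac{g(S)}{\gamma(S)} .
\]
Some vertex of $D$ has nonnegative shortfall, so $\rho(\z)\ge0$.

We use Hoffman's theorem~\cite{Hoffman}: for edge vectors $\bm0\le\bm a\le\bm b$, a circulation between $\bm a$ and $\bm b$ exists if and only if $a(\partial^+S)\le b(\partial^-S)$ for all $S\subseteq V$. One maximum-flow computation finds such a circulation.

\begin{lemma}[Repair]\label{lem:repair}
Let $(\x,\z)$ be feasible for the reduced problem, with customer flow $\x^c$, and let $\rho(\z)\le\eps<1$. There is a circulation $\hat\x$ with $\x^c\le\hat\x\le\x/(1-\eps)$. It is AMoD-feasible, and $F_E(\hat\x)\le(1-\eps)^{-(\beta+1)}F_E(\x)$.
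\end{lemma}
\begin{proof}
If $S$ is not short, then~\eqref{eq:customer} gives $x^c(\partial^+S)\le x^c(\partial^-S)\le x(\partial^-S)$. If $S$ is short, then~\eqref{eq:imbalance} and~\eqref{eq:customer} give
\[
x(\partial^-S)=x(\partial^+S)-g(S)\ge x^c(\partial^+S)-\eps\gamma(S)\ge(1-\eps)\,x^c(\partial^+S).
\]
Hoffman's condition holds in both cases. The cost bound follows from~\eqref{eq:bpr}.
\end{proof}

The lemma also limits what a solution can save by leaving requests unfulfilled. The saving is at most linear in $\rho$, whereas the penalty is at least quadratic. Comparing the two bounds $\rho$.

\begin{theorem}[Complete rebalancing]\label{thm:full}
Let $\eps\in(0,1)$ and
\[
L\ge\frac{\beta+2}{\alpha\beta}\cdot\frac{K\cdot\OPT}{\eps}.
\]
Let $(\x,\z)$ be a feasible solution of the reduced problem whose objective exceeds the minimum by at most $\eps\,\OPT$. Then one maximum-flow computation yields an AMoD-feasible flow $\hat\x\le\x/(1-\eps)$ with the same customer routes, and
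\[
F_E(\hat\x)\le\frac{1+\eps}{(1-\eps)^{\beta+1}}\,\OPT,\qquad
(1-\eps)^{\beta+1}\,\OPT\le F_E(\x)\le(1+\eps)\,\OPT .
\]
Conversely, fix any demand, $L>0$ and $0<c<1/(\alpha\beta)$. For all sufficiently small $\eps$, there is a road network with $L\ge cK\cdot\OPT/\eps$ on which no AMoD-feasible flow is bounded by $\x^*/(1-\eps)$.
\end{theorem}
\begin{proof}
Put $\rho=\rho(\z)$ and $N=\sum_i\kappa_i(u_i-1)^2$. Comparing with $(\x^0,\kk)$ and using~\eqref{eq:penalty}, we obtain
\begin{equation}\label{eq:energy}
F_E(\x)+\alpha\beta LN\le(1+\eps)\OPT .
\end{equation}
If $\rho<1$, Lemma~\ref{lem:repair} gives $F_E(\x)\ge(1-\rho)^{\beta+1}\OPT\ge(1-(\beta+1)\rho)\OPT$. The resulting bound on $F_E(\x)$ is trivial if $\rho\ge1$. In both cases,
\[
\alpha\beta LN\le(\eps+(\beta+1)\rho)\OPT .
\]
On the other hand, Cauchy--Schwarz shows that for every set $S$,
\[
g(S)=\sum_{i\in D}\kappa_i\left(\mathbf 1\{i\in S\}-\frac{\kappa(S)}R\right)(1-u_i)\le\sqrt{w(S)N}.
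\]
Thus $\rho^2\le KN$. Combining these bounds with the assumption on $L$ gives
\[
(\beta+2)\rho^2/\eps\le\eps+(\beta+1)\rho .
\]
If $\rho>\eps$, the left side would exceed $(\beta+2)\rho$ and the right side would be below it. Hence $\rho\le\eps$. The first part now follows from Lemma~\ref{lem:repair}, inequality~\eqref{eq:energy} and $F_E(\hat\x)\ge\OPT$.

For the converse, let $S$ attain $K$, and fix $\theta>1$ with $c\alpha\beta\theta<1$. Let $t=\theta\eps\gamma(S)$, which is at most $-r(S)$ for small $\eps$. Apply Lemma~\ref{lem:corridor} to $\z^{S,t}$ and the chain $S$, with $\eta=\eps^2$. By~\eqref{eq:two}, the resulting network has
\[
\OPT\le(1+o(1))\,\alpha\beta\theta\,\eps L/K,
\]
so $L\ge cK\cdot\OPT/\eps$ for small $\eps$. It also has $x^*(\partial^-U_1)=\gamma(S)-t<(1-\eps)\gamma(S)$. By~\eqref{eq:cross}, every AMoD-feasible flow sends at least $\gamma(S)$ into $U_1$, and so is not bounded by $\x^*/(1-\eps)$.
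\end{proof}

Since the theorem allows an inexact assignment, it applies to the iterates of a solver.

\begin{corollary}[Convergence of the real cost]\label{cor:fw}
Let $\Lambda=R+\sum_m\lambda_m$, $C_E=\Lambda^2\sum_{e\in E}f_e''(\Lambda)$ and $C_D=2\alpha\beta(\beta+1)R^{\beta+1}/\kappa_{\min}^\beta$. With $L$ as in Theorem~\ref{thm:full}, the guarantees of that theorem hold for the $k$th Frank-Wolfe iterate whenever
\[
k\ge\frac{2(C_E+LC_D)}{\eps\,\OPT}.
\]
For a fixed instance and the smallest admissible $L$, this is $O(\eps^{-2})$ iterations.
\end{corollary}
\begin{proof}
On $\mathcal X$, every road edge carries at most $\Lambda$, and $f_e''$ is nondecreasing. The dummy costs have second derivatives at most $\alpha\beta(\beta+1)LR^{\beta-1}/\kappa_{\min}^\beta$, and any two profiles are at squared Euclidean distance at most $2R^2$. Claim~\ref{cl:fw} therefore applies with $C=C_E+LC_D$.
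\end{proof}

\section{Discussion and Future Work}\label{sec:future}
We determined the worst-case behavior of the reduction of~\cite{SSP} for every demand, and showed that one traffic assignment suffices for complete rebalancing at near-optimal cost. The Manhattan experiments in~\cite{SSP} are consistent with the $1/L$ law. They report $\delta=0.109$, $0.009$ and $0.004$ for $L=3$, $48$ and $96$ minutes, the last from a longer run. The product $\delta L$ stays between $0.32$ and $0.44$.

Three questions remain. First, our thresholds are tight over all road networks, but a particular city may admit a much smaller $L$. It would be useful to know what bounded travel times or capacities add to Theorem~\ref{thm:exact}. Second, $\Gamma_\delta$, $\Phi$ and $K$ are defined by optimization over cuts, and we gave only one-sided computable estimates for them. Third, we do not claim that the iteration bound of Corollary~\ref{cor:fw} is optimal.

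\end{document}
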